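# How Much Faster Must the Loser Learn? Variable Learning Rates in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The WoLF principle of Bowling and Veloso tells a gradient learner to move faster when losing than when winning. In their convergence theorem, for games with one state and two actions, any ratio of rates above one is enough. We ask what ratio is needed in a zero-sum stochastic game with $n$ states and discount factor $\gamma$. The critical number is
$$\kappa^*=1+\frac{\gamma n}{1-\gamma}.$$
Below this ratio, an opponent can exploit every rule for varying the learning rate. At or above it, WoLF cannot be exploited. Above it, WoLF also converges in self-play in every such game with two actions per state. Self-play itself requires a ratio of order $1/(1-\gamma)$, already with 14 states. Finally, for every ratio above $\kappa^*$ we give a rule that needs no knowledge of an equilibrium. By changing only the learning rates, it makes gradient ascent rational, convergent and unexploitable in every zero-sum stochastic game, with any number of actions.

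*Key words:* Multiagent learning, stochastic games, policy gradient, variable learning rate

## 1 Introduction

Gradient ascent finds a best response to a fixed opponent, but two gradient learners can chase each other forever. Bowling and Veloso [1] proposed a remedy that leaves the direction of learning alone and changes only its speed. They proved that their rule, "Win or Learn Fast" (WoLF), produces convergence in two-player, two-action matrix games. For stochastic games, their intended setting, they gave experiments.

The rule has one essential parameter, the ratio of the fast rate to the slow one. Their theorem asks only that it exceed one, and their multi-state experiments set it to four. This article asks how large it really has to be.

With several states, the ratio has a definite task. An opponent can keep the game in a state where the learner is doing badly, and leave as soon as the learner does well there. The same mistake may then be counted once or $\kappa^*$ times. We show that a gradient learner must be able to vary its speed by exactly this factor to protect itself, and that WoLF meets the bound. We then show that any larger ratio suffices for the goal of [1], a rational and convergent learner, in all zero-sum stochastic games.

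Section 2 gives the framework and reviews earlier algorithms. Section 3 states the main theorem, proves the lower bound, and analyzes WoLF gradient ascent. Section 4 presents and analyzes the rule that needs no equilibrium.

## 2 Stochastic Games and Learning

### 2.1 Framework

We consider two-player zero-sum stochastic games with $n$ states, finite action sets, and discount factor $\gamma\in(0,1)$. Write $h=1-\gamma$ and $x^\pm=\max(\pm x,0)$. The norm $|\cdot|$ is Euclidean. A policy $\pi$ assigns a distribution $\pi_s$ over actions to each state $s$.

Quantities are taken from the viewpoint of one player. Given the current pair of policies, $V(s)$ is that player's expected discounted reward from $s$. The vector $q_s=Q(s,\cdot)$ lists the values of its own actions, so $V(s)=\langle\pi_s,q_s\rangle$. Both are Lipschitz functions of the pair of policies. The *gap* at $s$ is $g(s)=\max_aQ(s,a)-V(s)$.

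By Shapley's theorem [2], there is a unique $V^*$ such that each $V^*(s)$ is the value of the matrix game at $s$ with continuation values $V^*$. An *equilibrium policy* plays a maximin strategy in each of these matrix games. The pairs of equilibrium policies form a nonempty compact set $\mathcal E$. They are exactly the pairs at which all gaps of both players vanish. We write $D=V-V^*$, so the two players' vectors $D$ sum to zero.

Suppose the player changes from $\pi$ to $\pi'$ while the opponent stays fixed, and let $P'$ be the new transition matrix. The performance difference identity [3] gives
$$\sum_s\big(V'(s)-V(s)\big)=\sum_s\omega(s)\,\langle\pi'_s-\pi_s,q_s\rangle,\qquad 1\le\omega(s)\le\kappa^*, \tag{1}$$
where the $\omega(s)$ are the column sums of $I+\gamma P'+\gamma^2P'^2+\cdots$. In particular, $q_s$ is the gradient of $\sum_sV(s)$ with respect to $\pi_s$, up to a factor in $[1,\kappa^*]$. We measure learning rates relative to $q_s$.

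### 2.2 Properties

At each iteration both players hold stationary policies, and each observes its own exact $Q$-values. The first two properties below are those of [1], with convergence understood as convergence to a set.

**Property 1 (Rationality).** *If the opponent's policy converges, then the learner's policy approaches the set of best responses to the limit.*

**Property 2 (Convergence).** *In self-play, from any initial policies, the distance from the current pair of policies to $\mathcal E$ tends to zero.*

The third property is a form of safety [4]. It addresses the concern raised at the end of [1] that a malicious opponent might exploit the learner.

**Property 3 (Safety).** *Against every sequence of opponent policies, even one chosen adaptively,*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_sD_t(s)\ge0 .$$

So a safe learner earns at least the value of the game on average, when each play starts from a uniformly random state. In continuous time the sum over $t$ becomes an integral.

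### 2.3 Previous Algorithms

The theorem of [1] builds on the analysis of gradient ascent by Singh, Kearns and Mansour [5]. Later variable-rate methods, including GIGA-WoLF [6] and the weighted policy learner [7], were also analyzed in matrix games. Chang and Kaelbling [8] studied how to exploit policy hill-climbers.

For zero-sum stochastic games, Daskalakis, Foster and Golowich [9] analyze plain policy gradient with one player much slower than the other. Their ratio of rates grows without bound as the target error shrinks, and their guarantee concerns the slow player, on average over iterations. Anagnostides et al. [10] use weighted inequalities related to (1) to analyze optimistic gradient methods when one player controls the transitions.

Rational and convergent algorithms are known. Wei et al. [11] combine optimistic gradient steps with a slowly learned critic, and Sayin et al. [12] use two-timescale Q-learning. Regularized methods give fast rates [13], and last-iterate guarantees now extend to bandit feedback [14, 15]. Safety can be obtained from optimistic value estimates, as in V-learning [16, 17].

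The methods of [11–17] change the direction in which a policy moves. In return they offer convergence rates or sample-based guarantees, which we do not pursue. To our knowledge, learning rates within a bounded ratio were not previously known to make gradient ascent converge in these games, and no critical ratio was known.

## 3 Theoretical Analysis

### 3.1 Variable Learning Rates

Let $\eta_t=t^{-1/2}$. At iteration $t$, a *gradient learner* chooses $\ell_s\in[1,\ell_{\max}]$ for each state and forms the step
$$d=\operatorname{Proj}(\pi_s+\ell_s\eta_tq_s)-\pi_s, \tag{2}$$
where Proj is projection onto the simplex. It then adds $\beta_ad_a$ to the probability of each action $a$, for some $\beta_a\in[\theta,1]$ with $\sum_a\beta_ad_a=0$. Here $\theta\in(0,1]$ is fixed.

The learning rate of action $a$ is thus $\ell_s\beta_a$, and the learner's *ratio* is $\kappa=\ell_{\max}/\theta$. The rates may depend on the game and the history in any way.

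As in [1], we also consider infinitesimal steps with one rate per state:
$$\dot\pi_s=\ell_s\,\Pi(q_s),\qquad \ell_s\in[1,\kappa], \tag{3}$$
where $\Pi$ projects onto the cone of feasible directions at $\pi_s$.

Our main result is the following.

**Theorem 1.** *Let $n\ge2$ and $\gamma\in(0,1)$, and consider zero-sum games with $n$ states, discount factor $\gamma$, and rewards in $[-1,1]$.*

*(a) If $\kappa<\kappa^*$, there is a two-action game in which no gradient learner of ratio $\kappa$ is safe, in discrete or continuous time.*

*(b) If $\kappa>\kappa^*$, there is a gradient learner of ratio $\kappa$ that observes only its own $Q$-values and is rational, convergent and safe in every such game.*

We prove part (a) next and part (b) in Section 4.

### 3.2 Below the Critical Ratio

**Proof of Theorem 1(a).** State 1 is matching pennies: the learner receives $1$ for a match and $-1$ otherwise. The game stays in state 1 if the opponent plays Heads, and moves to state 2 if it plays Tails. All other states give no reward. In them, the opponent's Heads leads to state 1 and its Tails leaves the state unchanged. Either player secures zero by mixing evenly in state 1, so $V^*=0$.

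Let $x=2\pi_1(\text{Heads})-1$, and let $\ell\in[\ell_{\min},\kappa\ell_{\min}]$ be the learner's rate in state 1.

- If the opponent plays Heads everywhere, then $\sum_sV(s)=x(1+\gamma(n-1))/h=\kappa^*x$, and $\dot x=2\ell$.
- If it plays Tails everywhere, then $\sum_sV(s)=-x$, and $\dot x=-2\ell$.

The opponent alternates these policies so as to sweep $x$ between $-\frac12$ and $0$. The integral of $\sum_sV(s)$ is at most $-\kappa^*/(16\kappa\ell_{\min})$ on the way up, and at most $1/(16\ell_{\min})$ on the way down. A round trip lasts at most $1/(2\ell_{\min})$. The long-run average is therefore at most
$$-\tfrac18\,(\kappa^*/\kappa-1)<0 .$$

In discrete time, a round trip beginning at iteration $t$ takes $O(\sqrt t)$ iterations, all with step size $(1+o(1))\eta_t$. The integrals become Riemann sums and give the same bound. $\square$

### 3.3 Analysis of WoLF-IGA

The algorithm WoLF-IGA of [1] extends to stochastic games state by state. A player selects an equilibrium policy $\pi^*$ and computes
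$$w(s)=\langle\pi_s-\pi^*_s,q_s\rangle .$$
It follows (3) with $\ell_s=1$ when winning ($w(s)>0$) and $\ell_s=\kappa$ when losing ($w(s)<0$). At ties we allow any rate in $[1,\kappa]$. This is a projected differential inclusion with compact convex values, so trajectories exist [18]. Our statements hold for all of them.

**Theorem 2.** *If $\kappa\ge\kappa^*$, then WoLF-IGA is safe, with $\int_0^T\sum_sD(s)\,dt\ge-n$ for all $T$.*

*If $\kappa>\kappa^*$, then in self-play $V\to V^*$, and*
$$\int_0^\infty\|D\|_\infty\,dt\le\frac{2n}{h(\kappa-\kappa^*)} .$$
*If, in addition, each player has at most two actions in each state, then the policies converge to an equilibrium.*

Together with Theorem 1(a), this shows that no rule is safe in all $n$-state games at a smaller ratio than WoLF. The proof rests on a lemma that we will use again in Section 4. It says that learning fast in a single well-chosen state is enough.

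**Lemma 1.** *Let $A(s)\ge V^*(s)$ for all $s$, and put $m=\max_s(A(s)-V(s))^+$. Then, for every equilibrium policy $\pi^*$,*
$$w(s)\le D(s)+\gamma m. \tag{4}$$
*Moreover, let $\ell_s=\kappa$ at one state attaining $m$ if $m>0$, and let all other rates be $1$. Then*
$$\sum_s\ell_s\big(V(s)-A(s)+\gamma m\big)=\sum_s\big(V(s)-A(s)\big)-h(\kappa-\kappa^*)m. \tag{5}$$

**Proof.** Let $R$ and $P$ be the reward vector and transition matrix when $\pi^*$ meets the opponent's current policy. The maximin property gives $R+\gamma PV^*\ge V^*$. Also $V\ge A-m\ge V^*-m$. Hence
$$\langle\pi_s^*,q_s\rangle=(R+\gamma PV)(s)\ge V^*(s)-\gamma m,$$
which is (4). The left side of (5) equals $\sum_s(V(s)-A(s))+n\gamma m-(\kappa-1)hm$, and $n\gamma=h(\kappa^*-1)$. $\square$

**Proof of Theorem 2.** Let $e_s=\frac12|\pi_s-\pi^*_s|^2\le1$. Since $q_s-\Pi(q_s)$ lies in the normal cone of the simplex, $\dot e_s\le\ell_sw(s)$.

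The WoLF rate minimizes $\ell w(s)$ over $\ell\in[1,\kappa]$. For an upper bound we may therefore substitute the rates of Lemma 1, with $A=V^*$. This gives
$$\sum_s\dot e_s\le\sum_sD(s)-h(\kappa-\kappa^*)m .$$
Integrating proves safety.

In self-play, add the two players' inequalities. The terms $D(s)$ cancel, and the two values of $m$ sum to at least $\|D\|_\infty$. This proves the integral bound. Since $D$ is Lipschitz in time, $D\to0$.

Next, $\dot e_s\le w(s)^+\le2\|D\|_\infty$, which is integrable, so each $e_s$ converges. With two actions, $\pi_s$ moves continuously on a segment and its distance to a fixed point converges. Hence $\pi_s$ converges.

If a gap were positive at the limit, the probability of the better action would eventually increase at a speed bounded away from zero, which is impossible. So the limit lies in $\mathcal E$. $\square$

### 3.4 Failure in Self-Play

One might hope that a large ratio is needed only against a malicious opponent. The next result rules this out for WoLF-IGA.

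**Theorem 3.** *There is an absolute constant $\varepsilon>0$ with the following property. Whenever $1\le\kappa\le\varepsilon/(1-\gamma)$, there is a zero-sum game with 14 states, at most two actions per player in each state, and a unique equilibrium, in which WoLF-IGA fails to converge in self-play from some initial policies.*

Throughout the proof $\varepsilon$ is sufficiently small, and all implied constants are absolute. Note that $h\le\kappa h\le\varepsilon$. Rewards are not normalized here, since scaling them only rescales time.

The idea is to build states in which Player 1's mistake is to leave. Because she leaves almost surely, waiting once only postpones the mistake, and it gains her only $O(h)$. A rate much smaller than $1/h$ then corrects very little before a periodic signal pushes her back. We begin with the signal.

**The signal.** The planar system
$$\dot\xi=\tfrac12(\zeta^+-\kappa\zeta^-),\qquad\dot\zeta=\tfrac12(\xi^--\kappa\xi^+) \tag{6}$$
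conserves $[(\xi^-)^2+\kappa(\xi^+)^2]+[(\zeta^+)^2+\kappa(\zeta^-)^2]$. Take the closed orbit at level $4/25$, which lies inside $(-\frac12,\frac12)^2$.

Along this orbit let $\phi=\xi\zeta/2$, with maximum $\bar\phi\ge0$. Let $\phi_1,\dots,\phi_6$ be copies of $\phi$ shifted by successive sixths of the period. Put
$$\delta=10^{-3},\qquad f_j=\delta+\delta^3+\gamma(\phi_j-\bar\phi).$$

**Lemma 2.** *Each $f_j$ is 1-Lipschitz, with period less than 13, maximum $\delta+\delta^3$, and negative minimum. At all times $\frac16\sum_jf_j\le-2\delta$.*

**Proof.** The difference of the two brackets above is $\pm4\dot\phi$, which gives the Lipschitz bound.

In the quadrant $\xi<0<\zeta$ the solution is $\frac25(-\cos\frac t2,\sin\frac t2)$, so $\phi=-\frac1{25}\sin t$. Crossing this quadrant takes less than 3.2 time units. The other three are crossed at angular frequency $\sqrt\kappa/2$ or $\kappa/2$, and so take no longer.

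During the middle two thirds of the slow crossing, $\phi\le-\frac1{50}$. This lasts at least a sixth of the period, so at every time some $\phi_j\le-\frac1{50}$. Hence $\frac16\sum_jf_j\le\delta+\delta^3-\gamma/300\le-2\delta$. In particular the minimum is negative. $\square$

**The game.** The states are $M$, $B_1,\dots,B_6$, $C_1,\dots,C_6$, and an absorbing state *End* with no reward. Rewards are paid to Player 1.

- In $M$, only Player 1 has a choice. She may *quit*, receiving $-1$ and moving to End. Or she may *play*, receiving $0$ and moving to a uniformly random $B_j$.
- In $C_j$, Players 1 and 2 choose $i$ and $k$ in $\{0,1\}$. The next state is $M$ with probability $p=(1-i+k)/2$, and End otherwise. The reward is $\frac12(i-\frac12)(k-\frac12)+\gamma p$.
- In $B_j$, the rewards and next states are as follows, where $b=h-\gamma$.

| | Player 2 waits | Player 2 stops |
|---|---|---|
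| **Player 1 waits** | $0$; $B_j$ | $h$; $M$ |
| **Player 1 leaves** | $b+\delta+\delta^3-\gamma\bar\phi$; $C_j$ | $b+\delta$; End |

**Lemma 3.** *The unique equilibrium is to play in $M$, choose $(0,0)$ in each $C_j$, and wait in each $B_j$. Its value at $M$ is $0$.*

**Proof.** Use continuation values $0$ at $M$ and $B_j$, and $\frac18+\frac\gamma2$ at $C_j$. In $M$, playing gives $0>-1$. In $C_j$, action $0$ is strictly dominant for both players, because $\gamma>\frac12$. In $B_j$, a deviation by Player 2 pays $h>0$, and a deviation by Player 1 pays at most $b+2\delta+\frac58<0$.

So each matrix game has the stated strict saddle point and reproduces the assumed value. Shapley's theorem completes the proof. $\square$

Speed up time by a factor of two. Since the equilibrium is pure, WoLF-IGA then has a simple form. If a non-equilibrium action has advantage $\alpha$ over the equilibrium action, its probability changes at rate $\alpha^+-\kappa\alpha^-$, unless blocked at $0$ or $1$.

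Start with Player 1 surely quitting in $M$. In each $B_j$, let Player 1 surely leave and Player 2 surely wait.

As long as $V(M)=-1$, the payoff in $C_j$ including continuation is $\frac12(i-\frac12)(k-\frac12)$. The probabilities of action $1$, minus $\frac12$, then follow (6). Start them so that $V(C_j)=\phi_j$.

Now fix $j$ and drop the subscript. In state $B$, let $x$ be the probability of leaving and $y$ the probability of stopping.

**Lemma 4.** *On any initial time interval during which $V(M)=-1$ and $1-x\le\sqrt\varepsilon$, we have*
$$1-x=O(\varepsilon)\qquad\text{and}\qquad V(B)\le b+f+\delta/2+O(\varepsilon).$$

**Proof.** Subtract $b$ from the four payoffs in $B$, including continuation. The top row becomes $(G,0)$ with $G=\gamma V(B)-b$, and the bottom row becomes $(f,\delta)$. Put $F=y\delta+(1-y)f$. Then
$$V(B)-b=xF+(1-x)(1-y)G .$$
Since $x\ge\frac12$, this gives $V(B)=O(1)$, and so $G=V(B)-b+O(h)$. Solving yields $G=F+O((1-x)y+h)$. The advantages of leaving and of stopping are therefore
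$$\begin{aligned}\alpha_1&=F-(1-y)G=yF+O((1-x)y+h),\\ \alpha_2&=x(f-\delta)+(1-x)G=f-\delta+O(\sqrt\varepsilon).\end{aligned}$$

We first show that $y>0$ only when $f>\delta/2$. Consider an interval of at most one period that begins with $y=0$. Since $\dot y\le2\delta^3$, we have $y\le26\delta^3<\delta^2/32$ throughout.

If $f(t)\le\delta/2$, then $f\le3\delta/4$ on $[t-\delta/4,t]$. There $y$ falls at speed at least $\delta/8$ whenever it is positive, so $y(t)=0$. In particular $y=0$ at each minimum of $f$, and the argument repeats from there.

It follows that $F\le f+\delta/2$ always, and that $F\ge\delta/2$ when $y>0$. Thus $\alpha_1\ge y\delta/4-c_1h$ for an absolute constant $c_1$. Since $\kappa h\le\varepsilon$,
$$\dot x\ge y\delta/4-c_1\varepsilon\qquad\text{whenever }x<1 .$$
So $x$ falls by at most $13c_1\varepsilon$ within one period.

Call a period that starts at a minimum of $f$ a *cycle*. For $\delta^3/2$ time units before a maximum of $f$, we have $\alpha_2\ge\delta^3/4$. Hence $\int y\,dt\ge c_2$ over each cycle, for an absolute constant $c_2>0$.

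Suppose a cycle begins with $1-x\le13c_1\varepsilon$, as the first one does. If $x$ stayed below $1$ throughout, it would gain at least $c_2\delta/4-13c_1\varepsilon>13c_1\varepsilon$, which is impossible. So $x$ returns to $1$, and the next cycle begins with the same bound.

Thus $1-x\le26c_1\varepsilon$ at all times, and $V(B)=b+F+O(\varepsilon)$. $\square$

**Proof of Theorem 3.** While the hypotheses of Lemma 4 hold for all $j$, Lemmas 2 and 4 give $1-x_j<\sqrt\varepsilon$ and
$$Q(M,\text{play})=\frac\gamma6\sum_jV(B_j)\le-1-\tfrac32\delta+O(\varepsilon)<-1 .$$
The second inequality keeps Player 1 quitting with probability one. Both inequalities are strict, so by continuity the hypotheses never fail. Hence $V(M)=-1\ne V^*(M)$ forever, and the policies in each $C_j$ cycle. $\square$

### 3.5 Discussion

**The size of the ratio.** For each fixed $n\ge14$, Theorems 2 and 3 show that the ratio WoLF-IGA needs for self-play in all two-action games is of exact order $1/(1-\gamma)$. No fixed ratio serves for all discount factors.

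**Other starting distributions.** Suppose safety is measured from a distribution $\rho$ with full support. The threshold in Theorems 1(a) and 2 then becomes $1+\gamma/(h\min_s\rho(s))$. To see this, weight each sum over states by $\rho$, and take state 1 in Section 3.2 to be the least likely state.

**Requirements.** WoLF-IGA must know an equilibrium policy, and Theorem 2 gives convergence of its policies only for two actions. We now remove both restrictions.

## 4 An Algorithm Without an Equilibrium

### 4.1 Aspirations and Transfers

The algorithm uses two tests of winning.

The first test chooses among states. The player keeps an *aspiration* $A(s)$, an optimistic running average of its own values. It learns fast in the state that falls furthest short of its aspiration. The optimism is borrowed from V-learning [16, 17], but here the estimates affect only the learning rates.

The second test chooses among actions. A gradient step consists of transfers of probability from worse actions to better ones. A transfer is slowed when the policy is already well ahead of a trailing policy in that direction. The idea of a slower trailing policy comes from GIGA-WoLF [6].

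Assume rewards lie in $[-1,1]$, and let $k$ bound the player's number of actions. Given $\kappa>\kappa^*$, set
$$\theta=\frac{\kappa^*}\kappa,\qquad r_t=t^{-1/4},\qquad Z=\frac{2k^{5/2}\kappa^*}h,\qquad K=\frac{(2+Z)^2}{2\theta(1-\theta)} .$$
The algorithm is shown in Table 1, where $\mathbf 1_a$ is the unit vector of action $a$. The trailing policy is $\pi_s-r_tz_s$.

> **(1)** Initialize $\pi$ arbitrarily. For each state set $A(s)\leftarrow1/h+K$ and $z_s\leftarrow0$, a vector indexed by actions.
>
> **(2)** For $t=\lceil\kappa^*\rceil,\lceil\kappa^*\rceil+1,\dots$:
>
> **(a)** Observe $Q$, compute $V$, and let $m=\max_s(A(s)-V(s))^+$. If $m>0$, set $\ell_s=\kappa^*$ at one state attaining it. Set all other $\ell_s=1$.
>
> **(b)** In each state update
> $$A(s)\leftarrow A(s)+\frac{\ell_s}t\big(V(s)-A(s)+\gamma m+4K\eta_t\big).$$
>
> **(c)** In each state form the step $d$ of (2) and split it into transfers,
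> $$d=\sum_{a,b}\tau_{ab}(\mathbf 1_a-\mathbf 1_b),\qquad\tau_{ab}=\frac{d_a^+d_b^-}{\sum_cd_c^+},$$
> with $\tau=0$ if $d=0$. Let $u$ be the part of this sum over pairs with $z_s(a)-z_s(b)<1$. Update
> $$\pi_s\leftarrow\pi_s+\theta d+(1-\theta)u,\qquad z_s\leftarrow z_s+(1-\theta)u/r_t .$$

*Table 1. Gradient ascent with aspirations, for one player.*

Transfers in $u$ are made in full, and the others are slowed by the factor $\theta$. Each $u_a$ lies between $0$ and $d_a$, so the policy remains legal. This is a gradient learner of ratio $\kappa^*/\theta=\kappa$.

### 4.2 Analysis

The following result implies Theorem 1(b).

**Theorem 4.** *The algorithm of Table 1 is rational and convergent. Against every opponent,*
$$\sum_{t\le T}\sum_sD_t(s)\ge-O(\sqrt T),$$
*where the constant depends only on $n$, $k$, $\gamma$ and $\kappa$.*

We first study a single state, then show that the aspirations remain optimistic, and then take the three properties in turn. Let $W$ denote the sum of $\tau_{ab}$ over the slowed pairs in the state under consideration.

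**Lemma 5.** *We have $\langle q_s,u\rangle\ge0$ and $\langle q_s,d-u\rangle\le2W/h$. For large $t$, we also have $\langle q_s,d\rangle\ge\eta_tg(s)^2/4$.*

**Proof.** Projection onto the simplex subtracts a common constant from all coordinates and takes positive parts. So $d_a>0>d_b$ implies $Q(s,a)>Q(s,b)$. Together with $|Q(s,a)|\le1/h$, this proves the first two claims.

The step $d$ maximizes $\langle q_s,d\rangle-|d|^2/(2\ell_s\eta_t)$ over feasible steps. Compare it with $\alpha(\mathbf 1_a-\pi_s)$, where $a$ is a best action and $\alpha=\ell_s\eta_tg(s)/2$. This step is feasible for large $t$, and its objective value is at least $\ell_s\eta_tg(s)^2/4$. $\square$

**Lemma 6.** *At all times $|z_s|\le Z$.*

**Proof.** We may take $k$ to be the number of actions at $s$. The coordinates of $z=z_s$ sum to zero, and one update has $\ell_1$-norm at most $L=k\kappa^*/h$. We claim that every set $I$ of $j$ actions satisfies
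$$\sum_{a\in I}z(a)\le(L+1)\,j(k-j).$$

Consider the first update that violates this for some $I$. Just before it, the sum over $I$ exceeded its bound minus $L$. The update must include a full transfer from some $b\notin I$ to some $a\in I$. The bounds for $I\setminus\{a\}$ and $I\cup\{b\}$ held before the update, so at that time
$$z(a)>(L+1)(k-2j+1)-L,\qquad z(b)<(L+1)(k-2j-1)+L .$$
Then $z(a)-z(b)>2$, and that transfer would have been slowed. This contradiction proves the claim.

Applying the claim to singletons and their complements gives $|z(a)|\le2Lk$, and hence $|z|\le Z$. $\square$

For any equilibrium policy $\pi^*$, define the *energy*
$$e_t(s)=\frac{|\pi_s-r_tz_s-\pi_s^*|^2}{2\theta}+\frac{|r_tz_s|^2}{2(1-\theta)} .$$
Lemma 6 gives $0\le e_t(s)\le K$. The policy $\pi^*$ appears only in the analysis.

**Lemma 7.** *In every state,*
$$e_{t+1}(s)\le e_t(s)+\ell_s\eta_tw(s)-r_tW+3K/t .$$

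**Proof.** First hold $r=r_t$ fixed. The update adds $\theta d$ to $\pi_s-rz_s$ and $(1-\theta)u$ to $rz_s$. Since $|u|\le|d|$, the energy increases by at most
$$\langle\pi_s-\pi^*_s,d\rangle+\tfrac12|d|^2-r\langle z_s,d-u\rangle .$$

Projection does not increase the distance to $\pi^*_s$. So, as in [19], the first two terms total at most
$$\ell_s\eta_tw(s)+\tfrac12\ell_s^2\eta_t^2|q_s|^2\le\ell_s\eta_tw(s)+K/t .$$
By the definition of a slowed transfer, $\langle z_s,d-u\rangle\ge W$.

Finally replace $r_t$ by $r_{t+1}$. They differ by at most $1/t$, and the derivative of the energy in $r$ is at most $2K$ in absolute value. $\square$

**Lemma 8.** *Against every opponent, $A_t(s)-V^*(s)\ge\eta_te_t(s)\ge0$ for all $t$ and $s$.*

**Proof.** The claim holds initially. If it holds at time $t$, then (4) applies. Using $1\le\ell_s\le t$, $\eta_t^2=1/t$, and Lemma 7, we obtain
$$\begin{aligned}A_{t+1}(s)-V^*(s)&\ge\Big(1-\frac{\ell_s}t\Big)\eta_te_t(s)+\frac{\ell_s}t\big(w(s)+4K\eta_t\big)\\&=\eta_t\Big[e_t(s)+\ell_s\eta_tw(s)+\frac{\ell_s}t\big(4K-e_t(s)\big)\Big]\\&\ge\eta_te_{t+1}(s)\ \ge\ \eta_{t+1}e_{t+1}(s).\qquad\square\end{aligned}$$

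Write $X_t=\sum_s(A_t(s)-V^*(s))$, which is nonnegative by Lemma 8.

**Lemma 9.** *The safety bound of Theorem 4 holds. In self-play, $X_t=O(\eta_t)$ for both players.*

**Proof.** Sum step (b) over states and apply (5) with fast rate $\kappa^*$. The terms in $m$ cancel, leaving
$$tX_{t+1}-(t-1)X_t=\sum_sD_t(s)+4K\eta_t\sum_s\ell_s .$$
Summing over $t$ gives
$$TX_{T+1}=\sum_{t\le T}\sum_sD_t(s)+O(\sqrt T).$$
The left side is nonnegative, which proves safety. In self-play the terms $D_t(s)$ cancel between the players, which proves the second claim. $\square$

**Lemma 10.** *The algorithm is rational.*

**Proof.** Let the opponent's policy tend to $\sigma$. Let $\Delta_t$ be the amount by which $\sum_sV(s)$, evaluated against $\sigma$, falls short of its maximum. The maximum is attained exactly at the best responses to $\sigma$.

The $Q$-values against $\sigma$ differ from the observed ones by $o(1)$, and policy steps have size $O(\eta_t)$. So (1) and Lemma 5 give
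$$\Delta_{t+1}\le\Delta_t-\eta_t\Big(\frac\theta4\sum_sg(s)^2-o(1)\Big).$$
Applying (1) to a best response gives $\Delta_t\le\kappa^*\sum_sg(s)+o(1)$. Hence
$$\Delta_{t+1}\le\Delta_t-\eta_t\big(c\Delta_t^2-o(1)\big)$$
for some $c>0$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, it follows that $\Delta_t\to0$. Compactness completes the proof. $\square$

**Lemma 11.** *The algorithm is convergent.*

**Proof.** By (4) and (5), each player satisfies
$$\sum_s\ell_sw(s)\le\sum_sD_t(s)+\kappa^*X_t .$$
By Lemma 9, the sum of these bounds over both players is $O(\eta_t)$, uniformly over the choice of equilibrium.

Let $\Phi_t$ be the total energy of both players in all states, minimized over $\mathcal E$. Let $W_t$ be the total of all their slowed transfers. Lemmas 6 and 7 give
$$\Phi_{t+1}\le\Phi_t-r_tW_t+O(1/t),\qquad\Phi_t=\frac{\operatorname{dist}_t^2}{2\theta}+O(r_t), \tag{7}$$
where $\operatorname{dist}_t$ is the distance from the current pair of policies to $\mathcal E$.

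Fix $\epsilon>0$. By compactness there is $\nu>0$ such that, for large $t$, the inequality $\Phi_t\ge\epsilon$ forces some gap to be at least $2\nu$.

Divide time into consecutive windows, where a window beginning at $t$ has $\lceil\lambda\sqrt t\rceil$ iterations. Policies travel a distance $O(\lambda)$ in a late window. Choose $\lambda>0$ so small that no gap changes by more than $\nu$ within such a window.

Consider a late window that begins at $t$ with $\Phi_t\ge\epsilon$, and follow the player and state with the large gap. Index the iterations of the window by $j$. By Lemma 5,
$$\sum_j\langle q_j,d_j\rangle\ge\lambda\nu^2/8 .$$
The full transfers account for almost none of this sum, because
$$(1-\theta)\sum_j\langle q_j,u_j\rangle=\sum_j\langle r_jq_j,z_{j+1}-z_j\rangle=O(r_t).$$
The last step is summation by parts: $z$ is bounded, and $r_jq_j$ has size and total variation $O(r_t)$ in the window.

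Lemma 5 now shows that $\sum_jW_j$ is bounded below by a positive constant independent of $t$. The error terms in (7) total $O(t^{-1/2})$ over a window. Hence $\Phi$ falls by at least $ct^{-1/4}$ in this window, for some fixed $c>0$.

The $i$th window begins at $t=O(i^2)$, so these decrements have a divergent sum. Infinitely many windows therefore begin with $\Phi<\epsilon$. Within any window $\Phi$ rises by only $o(1)$, and late windows that begin at or above $\epsilon$ end lower. Thus $\limsup_t\Phi_t\le\epsilon$. Since $\epsilon$ was arbitrary, $\operatorname{dist}_t\to0$. $\square$

Theorem 4 follows from Lemmas 9, 10 and 11.

## 5 Conclusion

In zero-sum stochastic games, a variable learning rate alone can make gradient ascent rational, convergent and safe. The critical ratio for the three properties together is $1+\gamma n/(1-\gamma)$. The original WoLF rule is safe at exactly this ratio, and even in self-play it needs a ratio proportional to the horizon $1/(1-\gamma)$.

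Two questions remain. The first is the ratio needed for convergence alone. Theorem 3 settles its dependence on $\gamma$ for WoLF-IGA, but not its dependence on $n$, and it does not cover other rules. The second is whether the same threshold holds when $Q$-values must be estimated from play, since all of our results assume exact values.
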